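\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\rmse}{\mathrm{rmse}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Hel}{D_{\mathrm H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}^y}
\newcommand{\indi}{\mathtt{1}}

\title{Deep importance sampling using time-averaged weights,\\ with optimal Hellinger bounds for rare events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep importance sampling approximates the optimal importance density by tensor-train transports whose error is controlled in the Hellinger distance $\Hel$. The variance bounds of Cui, Dolgov and Scheichl convert this error into a sampling error through constants that involve the third moment or the supremum of the weights. These constants can exceed the inverse of the event probability. We remove the dependence on the weights by averaging each weight along a short Markov jump process. The new estimator is unbiased, and its variance is never larger than that of the original one. If it takes on average $t$ steps per sample of a kernel with spectral gap $\Lambda$, its relative variance is at most $\{1+3/(t\Lambda)\}\{(1-\Hel^2)^{-2}-1\}$, even when the weights have infinite variance. The order $\Hel^2/\Lambda$ is optimal among unbiased algorithms. For kernels without a gap, we bound the worst variance over a Hellinger ball from above and below by exit times from small sets. For Gaussian priors and a class of unions of convex failure sets, $N$ samples estimate an {\it a priori} or {\it a posteriori} probability $R$ with relative mean square error $\mathcal{O}\{\Hel^2\log(e/R)/N\}$ in every dimension. On the same class, the original estimator can have an error of order $1/(RN)$, however small $\Hel$ is.
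\end{abstract}

\section{Introduction}

A risk assessment typically ends with the probability that a model output crosses a threshold, computed under a prior distribution or, once data are available, under a posterior. When this probability is tiny, importance sampling is a standard way to compute it. Its relative variance is the $\chi^2$-divergence of the optimal importance density from the density that is sampled. Function approximation methods usually control a much weaker quantity. In particular, an $L^2$-approximation of the square root of a density controls the Hellinger distance.

Cui, Dolgov and Scheichl \cite{CDS} build importance densities from the compositions of squared tensor-train (TT) approximations of \cite{CD}. Their main result bounds the relative variance by a multiple of the Hellinger error, or of its square when the weights are bounded. The multipliers depend on the weights, and the TT error does not control them. An approximation may leave a small part of the failure set almost uncovered, and the estimator can then be as poor as crude Monte Carlo. The recent literature confirms that large weights are the obstacle. They determine the necessary sample size when only draws from the importance density are used \cite{BS,ChD}, and some non-asymptotic bounds for rare events are stated on an event that excludes them \cite{WKT}.

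We keep the importance density and change the weight. Each sample starts a Markov chain, which is run on a clock that makes the importance density stationary. The weight is averaged over a fixed interval of this clock. The clock advances slowly in regions that the importance density covers badly, so the chain has time to leave them, and yet the expected number of steps does not depend on the quality of the approximation. We determine the variance of this estimator to within a factor $3/2$. This leads to Theorem~\ref{thm:main}, which retains the variance bounds of \cite{CDS} and adds bounds that involve no moment of the weights. Their constants depend only on the target and the Markov kernel. The kernel has to leave sets whose mass is comparable to the squared Hellinger error, but it need not move between modes.

For rare events under a Gaussian prior, Theorem~\ref{thm:rare} reduces the dependence of the variance on the probability $R$ from $1/R$ to $\log(1/R)$, with no dependence on the dimension. Two examples show that both the change of estimator and some input beyond the Hellinger error are unavoidable. As in \cite{CDS}, the Hellinger error is taken as given: we do not bound the TT ranks needed to reach it.

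Section~\ref{sec:back} recalls the known bounds. Section~\ref{sec:main} defines and analyses the estimator, and Section~\ref{sec:rare} applies it to rare events. Sections~\ref{sec:ex1} and~\ref{sec:ex2} contain the examples, including the lower bound for all algorithms. The appendix proves a Gaussian inequality used in Section~\ref{sec:rare}.

\section{Background}\label{sec:back}

Let $\pi_0$ be a prior density on $\mathcal X\subseteq\R^d$, let $\cL$ be a likelihood, and let $f\ge0$ be a function of interest. The posterior is $\pi^y=\cL\pi_0/Z$, and the quantity to be estimated is
\[
R=E_{\pi^y}(f)=\frac QZ,\qquad Q=\int f\cL\pi_0,\qquad Z=\int\cL\pi_0 .
\]
The {\it a priori} problem is the case $\cL\equiv1$. Both $Q$ and $Z$ have the form $\zeta^*=\int\rho^*$, where $\rho^*\ge0$ can be evaluated and $0<\zeta^*<\infty$. The optimal importance density is $p^*=\rho^*/\zeta^*$. We write $p(S)=\int_Sp$ for a density $p$, and
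\[
\rmse(\hat\zeta)=\frac{E\{(\hat\zeta-\zeta^*)^2\}}{(\zeta^*)^2},\qquad
\Hel(p^*,\bar p)^2=\frac12\int(\sqrt{p^*}-\sqrt{\bar p})^2=1-\int\sqrt{p^*\bar p}.
\]

One layer of the construction in \cite{CDS} computes a TT $\tilde g$ with $\|\sqrt{\rho^*}-\tilde g\|_2\le\epsilon$ and sets
\begin{equation}\label{eq:layer}
\bar p=(\tilde g^2+\tau\lambda)/\zeta,\qquad 0<\tau\le\epsilon^2 .
\end{equation}
Here $\lambda$ is a reference density with $\sup\pi_0/\lambda<\infty$. The normalizing constant $\zeta$ is computable and satisfies $|\sqrt\zeta-\sqrt{\zeta^*}|\le\sqrt2\epsilon$. The deep construction composes such layers along a sequence of smoothed or tempered densities. Its output $\bar p$ can be sampled and evaluated, and $\bar p\ge c\pi_0$ for some $c>0$.

The estimator of \cite{CDS} averages the weight $w=\rho^*/\bar p$ over $N$ independent draws from $\bar p$. Its relative mean square error is $\V_{\bar p}(p^*/\bar p)/N$. It is shown in \cite[Section~3.3]{CDS} that
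\begin{equation}\label{eq:old}
\V_{\bar p}(p^*/\bar p)\le C_p\,\Hel(p^*,\bar p),\qquad
\V_{\bar p}(p^*/\bar p)\le\{4+4\sup(p^*/\bar p)\}\,\Hel(p^*,\bar p)^2,
\end{equation}
where $C_p=2[E_{\bar p}\{(p^*/\bar p)^3\}-E_{\bar p}\{(p^*/\bar p)^2\}]^{1/2}$. The first bound assumes that $\rho^*/\pi_0$ has a third moment under $\pi_0$, and the second assumes bounded weights. For $R$, the same paper divides an estimator of $Q$ by an estimator of $Z$ that uses a second density $\bar q\approx q^*=\pi^y$. Its analysis of this ratio is asymptotic in $N$.

\section{Deep importance sampling using time averages}\label{sec:main}

\subsection{Problem setup}

The analysis uses only the following properties of the importance density.

\begin{assumption}\label{ass:p}
The probability density $\bar p$ is positive on $\mathcal X$, and it can be sampled and evaluated.
\end{assumption}

The second ingredient is a Markov kernel.

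\begin{assumption}\label{ass:K}
The function $\phi:\mathcal X\to[0,\infty)$ can be evaluated, and $\omega=\int\phi\in(0,\infty)$. The Markov kernel $K$ is reversible with respect to $\varphi=\phi/\omega$.
\end{assumption}

One may take $\phi=\rho^*$, or one of the smoothed densities of the deep construction, together with any Metropolis kernel. Thus the two assumptions can always be met in the setting of \cite{CDS}, after restricting $\mathcal X$ to $\{\bar p>0\}$. The kernel enters the bounds through its Dirichlet form
\[
\cE(g)=\frac12\iint\{g(x)-g(x')\}^2\,K(x,\mathrm dx')\,\varphi(x)\dd x .
\]
We use two constants associated with it. The \emph{gap} $\Lambda\ge0$ is the largest number such that
\begin{equation}\label{eq:gap}
\cE(g)\ge\Lambda\,\V_{p^*}(g)\quad\text{for all bounded }g .
\end{equation}
For $0<v<1$, the \emph{exit profile} $\Upsilon(v)$ is the smallest number such that
\begin{equation}\label{eq:profile}
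\Big(\int gp^*\Big)^2\le\Upsilon(v)\,\cE(g)\quad\text{for all bounded $g\ge0$ with }p^*(g>0)\le v,
\end{equation}
and $\Upsilon(v)=\infty$ if there is no such number.

When $\varphi=p^*$, the constant $\Lambda$ is the usual spectral gap. In that case $\Upsilon(v)$ is the variational expression for the largest mean exit time of the stationary chain from a set of mass at most $v$. It is an $L^1$ relative of the spectral profile of \cite{GMT}. The Cauchy--Schwarz inequality gives $\Upsilon(v)\le v/\{(1-v)\Lambda\}$. However, $\Upsilon(v)$ can be of order $v$ even when $\Lambda=0$, for instance when the chain mixes within each of a few modes and never leaves the mode where it starts.

\subsection{From Markov chains to time-averaged weights}

Set $r=\phi/\bar p$. Draw $X_0\sim\bar p$ and $X_{n+1}\sim K(X_n,\cdot)$, and let $e_0,e_1,\ldots$ be independent standard exponential variables. The jump process $X(u)$, $u\ge0$, visits $X_0,X_1,\ldots$ in turn. It stays at $X_n$ for a time $e_n/r(X_n)$, which is infinite if $r(X_n)=0$. For a fixed horizon $T>0$, define the \emph{time-averaged weight} and the rescaled horizon
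\begin{equation}\label{eq:Y}
Y=\frac1T\int_0^Tw\{X(u)\}\dd u,\qquad t=T\omega .
\end{equation}
Algorithm~\ref{alg} computes $Y$ exactly. Our estimator $\hat\zeta_N$ is the mean of $N$ independent copies of $Y$.

\begin{algorithm}[h]
\caption{One time-averaged weight.}\label{alg}
\begin{tabbing}
\enspace Input: $\rho^*$, $\bar p$, $\phi$, $K$ and $T$.\\
\enspace Draw $X\sim\bar p$. Set $u\gets0$ and $Y\gets0$.\\
\enspace Repeat:\\
\qquad Draw a standard exponential variable $e$ and set $\delta\gets e\,\bar p(X)/\phi(X)$.\\
\qquad Set $Y\gets Y+w(X)\min(\delta,T-u)/T$, and then $u\gets u+\delta$.\\
\qquad If $u\ge T$, return $Y$. Otherwise replace $X$ by a draw from $K(X,\cdot)$.
\end{tabbing}
\end{algorithm}

\begin{lemma}\label{lem:process}
Under Assumptions \ref{ass:p} and \ref{ass:K}, the process $X(u)$ almost surely does not explode. It is stationary and reversible with marginal density $\bar p$. Its expected number of steps in $[0,T]$ is $t$.
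\end{lemma}

\begin{proof}
If $X_0$ had density $\varphi$, the holding times would form a stationary sequence of positive variables. By the Poincar\'e recurrence theorem, their sum would diverge almost surely. On $\{\phi>0\}$ the law of $X_0$ is absolutely continuous with respect to $\varphi$, and on $\{\phi=0\}$ there is no step. This rules out explosion.

Consider the paths on $[0,u]$ with exactly $n\ge1$ steps, with states $x_0,\ldots,x_n$ and sojourn times $u_0+\cdots+u_n=u$. Since $\bar p\,r=\phi$, their law is
\[
\phi(x_0)\dd x_0\prod_{i=0}^{n-1}K(x_i,\mathrm dx_{i+1})\;\prod_{i=1}^{n-1}r(x_i)\;
\exp\Big\{-\sum_{i=0}^nr(x_i)u_i\Big\}\dd u_0\cdots\mathrm du_{n-1}.
\]
By reversibility of $K$, this measure is unchanged when the states and the sojourn times are both listed in reverse order. The case $n=0$ is trivial. Summing over $n$ shows that $(X(0),X(u))$ is exchangeable, which gives stationarity and reversibility of the Markov process.

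Let $S_n$ be the time of the $n$th step, with $S_0=0$. Given the path up to $S_n$, the probability that $S_{n+1}\le T$ is $1-\exp\{-r(X_n)(T-S_n)_+\}$. This is also the conditional mean of $r(X_n)\{\min(S_{n+1},T)-\min(S_n,T)\}$. Summing over $n$, the expected number of steps is $E\int_0^Tr\{X(u)\}\dd u=T\int r\bar p=t$.
\end{proof}

With a Metropolis kernel, one copy of $Y$ therefore costs on average at most $1+t$ evaluations of the model and of $\bar p$. The constant $\omega$ need not be known. For $\phi=\rho^*$, the choice $T=1/\zeta$ with $\zeta$ from \eqref{eq:layer} gives $t\approx1$.

The process itself is not new. Jump processes whose mean holding times are importance ratios appear in \cite{MI,ZR}. Bertazzi and Vasdekis \cite{BV} develop them within a general theory of time changes, and note that long runs estimate normalizing constants consistently. In those works the time change corrects a chain towards the target. Here it corrects the chain towards the importance density, which can be sampled exactly, so that every short run is stationary. Unbiased weights built from trajectories are also used in \cite{RV,NEO}, with different constructions. Learned global proposals are combined with local moves in \cite{GRV} for the purpose of sampling.

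The closest error bounds concern bridge sampling. Its asymptotic variance depends on the overlap of $p^*$ and $\bar p$ \cite{MW}. Micaletto \cite{Mic} proves finite-sample deviation bounds for it without moment conditions, including versions for a reversible chain with a spectral gap. That estimator uses draws from the target as well as from $\bar p$, and it can equal $0$ or $\infty$ with positive probability. The estimator \eqref{eq:Y} is started from $\bar p$ alone and is unbiased. Its mean square bounds hold for every $N$ and extend to kernels with no gap.

\subsection{From time-averaged weights to Hellinger bounds}

Write $\|g\|^2=\int g^2\bar p$, and let $\langle\cdot,\cdot\rangle$ be the corresponding inner product. For $s>0$, define
\begin{equation}\label{eq:chi}
\chi_s=\sup_{g\text{ bounded}}\Big\{2\int g\,(p^*-\bar p)-\|g\|^2-s\,\cE(g)\Big\}.
\end{equation}
At $s=0$ this would be the variational formula for $\V_{\bar p}(p^*/\bar p)$. The next lemma shows that time averaging adds the penalty $s\,\cE(g)$. Its proof uses the resolvent method of Kipnis and Varadhan \cite{KV}, with a truncation because $w$ need not be square integrable.

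\begin{lemma}\label{lem:var}
Under Assumptions \ref{ass:p} and \ref{ass:K}, we have $E(Y)=\zeta^*$ and
\[
\chi_{t/2}\le\V(Y/\zeta^*)\le\chi_{t/3}\le\tfrac32\chi_{t/2}.
\]
\end{lemma}

\begin{proof}
Unbiasedness follows from stationarity. Let $W_m=\min(p^*/\bar p,m)$, and let $Y_m$ be the average of $W_m\{X(u)\}$ over $[0,T]$. By Lemma~\ref{lem:process}, the transition operators form a self-adjoint contraction semigroup on $L^2(\bar p)$. It is strongly continuous because the first holding time is positive. The spectral theorem gives a finite measure $\nu$ on $[0,\infty)$ with
$E[W_m\{X(0)\}W_m\{X(u)\}]=\int e^{-uz}\nu(\mathrm dz)$. Hence
\[
E(Y_m^2)=\int\psi(Tz)\,\nu(\mathrm dz),\qquad\psi(z)=\frac{2(z-1+e^{-z})}{z^2},\qquad\psi(0)=1 .
\]
The function $J(z)=z^2-4z+6-2(3+z)e^{-z}$ has $J(0)=J'(0)=0$ and $J''(z)=2-2(1+z)e^{-z}\ge0$. The inequalities $J'\ge0$ and $J\ge0$ rearrange to
\begin{equation}\label{eq:psi}
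(1+z/2)^{-1}\le\psi(z)\le(1+z/3)^{-1}.
\end{equation}

For $\theta>0$, let $g_m(x)$ be the mean of $W_m\{X(\theta e)\}$ given $X(0)=x$, where $e$ is an independent standard exponential variable. For exceptional starting points we use the value zero after explosion. Then $0\le g_m\le m$ and $\langle W_m,g_m\rangle=\int(1+\theta z)^{-1}\nu(\mathrm dz)$. Conditioning on whether the first step precedes $\theta e$ gives
\[
g_m=\frac{W_m+\theta rKg_m}{1+\theta r},\qquad\text{that is,}\qquad g_m+\theta r(g_m-Kg_m)=W_m .
\]
Multiplying by $g\bar p$ for a bounded $g$ and integrating, we obtain $\langle g,g_m\rangle+\theta\omega\,\cE(g,g_m)=\langle g,W_m\rangle$. Here $\cE(\cdot,\cdot)$ is the symmetric bilinear form of $\cE$. Completing the square yields
\[
\langle W_m,g_m\rangle=\sup_{g\text{ bounded}}\big\{2\langle g,W_m\rangle-\|g\|^2-\theta\omega\,\cE(g)\big\}.
\]
Replacing $g$ by $|g|$ does not decrease the expression in braces, so we may restrict to $g\ge0$. As $m\to\infty$, the right-hand side therefore increases to
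\[
\sup_{g\text{ bounded}}\Big\{2\int gp^*-\|g\|^2-\theta\omega\,\cE(g)\Big\}=1+\chi_{\theta\omega},
\]
where the equality follows on replacing $g$ by $1+g$. Also $E(Y_m^2)$ increases to $1+\V(Y/\zeta^*)$. Taking $\theta=T/2$ and $\theta=T/3$ and using \eqref{eq:psi} proves the first two inequalities. The last follows on replacing $g$ by $3g/2$ in the definition of $\chi_{t/3}$.
\end{proof}

We can now state the main result. Put $V=\V(Y/\zeta^*)$, so that $\rmse(\hat\zeta_N)=V/N$ for every $N\ge1$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:p} and \ref{ass:K} hold, and let $T>0$.
\begin{enumerate}
\item The weight $Y$ is unbiased and uses $t$ steps of $K$ on average. For every convex $\Phi\ge0$ we have $E\{\Phi(Y)\}\le E_{\bar p}\{\Phi(w)\}$. In particular $V\le\V_{\bar p}(p^*/\bar p)$, so both bounds in \eqref{eq:old} apply to $V$.
\item If $\Lambda>0$, then
\begin{equation}\label{eq:main2}
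V\le\Big(1+\frac3{t\Lambda}\Big)\bigg[\frac1{\{1-\Hel(p^*,\bar p)^2\}^2}-1\bigg].
\end{equation}
\item For $0<\eta<1/8$, let $V^*(\eta)$ be the supremum of $V$ over all positive densities $\bar p$ with $\Hel(p^*,\bar p)^2\le\eta$. Then
\begin{equation}\label{eq:main3}
\frac{2\Upsilon(\eta)}t\le V^*(\eta)\le18\eta+\frac{3\Upsilon(8\eta)}t .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The first part follows from Lemma~\ref{lem:process} and Jensen's inequality applied to \eqref{eq:Y}.

For the second part, let $A=\int\sqrt{p^*\bar p}>0$. Let a bounded $g$ have means $m^*,\bar m$ and standard deviations $\sigma^*,\bar\sigma$ under $p^*,\bar p$, respectively. Then
\[
\Big|\int g\sqrt{p^*\bar p}-m^*A\Big|=\Big|\int(g-m^*)\sqrt{p^*}\,(\sqrt{\bar p}-A\sqrt{p^*})\Big|\le\sigma^*\sqrt{1-A^2}.
\]
The same holds with the two densities exchanged. This gives the inequality $|m^*-\bar m|\le(\sigma^*+\bar\sigma)\sqrt{A^{-2}-1}$ of Nishiyama \cite{Nis}. By \eqref{eq:gap}, the expression in \eqref{eq:chi} is at most
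\[
2(\sigma^*+\bar\sigma)\sqrt{A^{-2}-1}-\bar\sigma^2-s\Lambda(\sigma^*)^2\le\Big(1+\frac1{s\Lambda}\Big)(A^{-2}-1).
\]
Lemma~\ref{lem:var} with $s=t/3$ gives \eqref{eq:main2}.

For the upper bound in the third part, suppose $\Hel(p^*,\bar p)^2\le\eta$ and $\Upsilon(8\eta)<\infty$. Given a bounded $g$, let $c$ be the smallest non-negative number with $p^*(g>c)\le8\eta$. If $c>0$, then $p^*(g\ge c)\ge8\eta$, and the triangle inequality in $L^2$ gives
\[
\sqrt{\bar p(g\ge c)}\ge\sqrt{8\eta}-\sqrt{2\eta}=\sqrt{2\eta}.
\]
Thus $c\sqrt{2\eta}\le\|g\|$, which is also true if $c=0$. Write $g=g_1+g_2$ with $g_1=\min(g,c)$ and $g_2=(g-c)_+$. Since $|g_1|\le|g|$ and $g_1\le c$,
\begin{align*}
\int g_1(p^*-\bar p)&=2\int g_1\sqrt{\bar p}\,(\sqrt{p^*}-\sqrt{\bar p})+\int g_1(\sqrt{p^*}-\sqrt{\bar p})^2\\
&\le2\sqrt{2\eta}\,\|g\|+2\eta c\le3\sqrt{2\eta}\,\|g\| .
\end{align*}
Since $\cE(g_2)\le\cE(g)$, the definition \eqref{eq:profile} gives
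\[
\int g_2(p^*-\bar p)\le\int g_2p^*\le\{\Upsilon(8\eta)\,\cE(g)\}^{1/2}.
\]
Inserting both estimates into \eqref{eq:chi} and maximizing over $\|g\|$ and $\cE(g)$, we get $\chi_s\le18\eta+\Upsilon(8\eta)/s$. Now take $s=t/3$.

For the lower bound, let $g\ge0$ be bounded, and suppose that $S=\{g>0\}$ has $p^*(S)\le\eta$. Fix a positive density $p_0$. For $0<\varepsilon\le\eta$, set
\[
\bar p=(1-\varepsilon)\,p^*\indi_{S^c}/p^*(S^c)+\varepsilon p_0 .
\]
Then $\int\sqrt{p^*\bar p}\ge\{(1-\varepsilon)(1-\eta)\}^{1/2}\ge1-\eta$, so $\bar p$ is admissible. Use the test function $\beta g$ in $\chi_{t/2}$ and let $\varepsilon\to0$. Lemma~\ref{lem:var} gives
\[
V^*(\eta)\ge2\beta\int gp^*-\frac t2\beta^2\cE(g)\quad\text{for all }\beta>0 .
\]
Maximizing over $\beta$ and then over $g$ completes the proof.
\end{proof}

For small errors, the right-hand side of \eqref{eq:main2} is asymptotic to $2\{1+3/(t\Lambda)\}\Hel^2$. This explains the second bound in \eqref{eq:old}. The independence sampler for $p^*$ with proposal $\bar p$ has $\Lambda\ge1/\sup(p^*/\bar p)$, so that bound has the form of \eqref{eq:main2} for one particular kernel. Theorem~\ref{thm:main} allows every reversible kernel, including kernels that do not depend on $\bar p$. The term in square brackets cannot be reduced: it equals $V$ whenever $\varphi=p^*$ and $p^*$ is $\bar p$ conditioned on a set.

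The third part is a characterization. For fixed $t$, we have $V^*(\eta)=\mathcal O(\eta)$ as $\eta\to0$ if and only if $\Upsilon(v)=\mathcal O(v)$ as $v\to0$. Likewise, $V^*(\eta)\to0$ if and only if $\Upsilon(v)\to0$. The latter can always be arranged under the standing assumption of \cite{CDS}, which is a finite second moment of $\rho^*/\pi_0$.

\begin{corollary}\label{cor:prior}
Let $I(v)=\sup\{\int_S(p^*)^2/\pi_0:p^*(S)\le v\}$, and suppose $I(1)<\infty$. Take $\phi=\pi_0$ and $K(x,\cdot)=\pi_0$. Then, for $\eta\le1/16$,
\[
V^*(\eta)\le18\eta+9I(8\eta)/t,
\]
and this tends to zero with $\eta$. If $m_3=E_{\pi_0}\{(p^*/\pi_0)^3\}<\infty$, then $I(8\eta)\le(8m_3\eta)^{1/2}$.
\end{corollary}

\begin{proof}
Here $\cE(g)=\V_{\pi_0}(g)$. Let $g$ be as in \eqref{eq:profile} with $v\le1/2$. Put $S=\{g>0\}$ and $\beta=p^*(S)/p^*(S^c)\le2v$. The function $b=(\indi_S-\beta\indi_{S^c})p^*/\pi_0$ has mean zero under $\pi_0$, and $\int gp^*=\cov_{\pi_0}(g,b)$. Hence $\Upsilon(v)\le I(v)+4v^2I(1)$. Choosing a set of mass $v$ on which $p^*/\pi_0$ is largest shows that $I(v)\ge vI(1)$. Thus $\Upsilon(v)\le3I(v)$, and \eqref{eq:main3} gives the bound. Finally, $I(v)\to0$ because $p^*/\pi_0\in L^1(p^*)$, and the last claim is the Cauchy--Schwarz inequality.
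\end{proof}

With no mixing hypothesis, the first bound in \eqref{eq:old} thus holds for $V$ with a constant that does not depend on $\bar p$. This constant still grows polynomially as the event becomes rare. Section~\ref{sec:rare} removes that growth by using a local kernel.

\subsection{The ratio estimator: bounds for every sample size}

Let $\hat Q_N$ and $\hat Z_N$ be the time-averaged estimators of $Q$ and $Z$, built from $\bar p$ and $\bar q$. Denote their relative variances per sample by $V_p$ and $V_q$. The plain ratio can have an infinite mean (Proposition~\ref{prop:ex}), so we clip the denominator, as is done for self-normalized importance sampling in \cite{AKW}. For a constant $z_0>0$, set
\begin{equation}\label{eq:ratio}
\hat R_N=\hat Q_N/\max(\hat Z_N,z_0).
\end{equation}

\begin{lemma}\label{lem:ratio}
Suppose $c=z_0/Z\in(0,1)$. For every $N\ge1$ and every coupling of $\hat Q_N$ and $\hat Z_N$,
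\[
\rmse(\hat R_N)\le\frac{(\sqrt{V_p}+\sqrt{V_q})^2}{c^2N},\qquad
\frac{|E(\hat R_N)-R|}R\le\frac1N\bigg\{\frac{V_q}{4(1-c)}+\frac{V_q+\sqrt{V_pV_q}}c\bigg\}.
\]
\end{lemma}

\begin{proof}
Put $\Delta_Q=\hat Q_N/Q-1$, $\Delta_Z=\hat Z_N/Z-1$ and $\Delta=\max(\Delta_Z,c-1)$. Then $|\Delta|\le|\Delta_Z|$, $1+\Delta\ge c$, and
\[
\frac{\hat R_N}R-1=\frac{\Delta_Q-\Delta}{1+\Delta}=\Delta_Q-\Delta-\frac{\Delta(\Delta_Q-\Delta)}{1+\Delta}.
\]
The first bound follows from the middle expression and Minkowski's inequality. For the second, $E(\Delta_Q)=0$ and
\[
0\le E(\Delta)=E\{(c-1-\Delta_Z)_+\}\le\frac{E(\Delta_Z^2)}{4(1-c)} .
\]
The Cauchy--Schwarz inequality bounds the remaining term.
\end{proof}

\section{Application to rare event estimation}\label{sec:rare}

We consider a system that fails when any one of $k$ responses reaches a level $a$. Thus $f=\indi_{\{h\ge a\}}$ with $h=\max_{j\le k}h_j$, and the failure set is the union of the sets $A_j=\{h_j\ge a\}$. It need not be connected.

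\begin{assumption}\label{ass:rare}
The prior is the standard Gaussian density on $\R^d$, and $\log\cL$ is $M$-Lipschitz. Each $h_j$ is concave and $1$-Lipschitz. For each $j$ there is a vector $n_j$ with $|n_j|\le B$ such that $h_j(x+un_j)\ge h_j(x)+u$ for all $x$ and all $u\ge0$.
\end{assumption}

The last condition says that each response increases with some load variable. The {\it a priori} problem has $M=0$. Set $\varkappa=1$ if $\cL$ is log-concave, and $\varkappa=\exp(M^2/2+2M)$ otherwise. Let $\mu_j=\pi^y(A_j)/R$ be the share of the $j$th failure mechanism, let $\mu=\min_j\mu_j$, and put
\[
\gamma_0=2B\Big[1+2M+\sqrt{2\log\{1/(\mu R)\}}\Big].
\]

For the numerator we run the chain on the sigmoid smoothing used in \cite{CDS}, and for the denominator on the posterior:
\[
\phi_p=f_\gamma\cL\pi_0,\qquad f_\gamma=[1+\exp\{\gamma(a-h)\}]^{-1},\qquad\phi_q=\cL\pi_0 .
\]
The weight still contains the exact indicator, so the smoothing causes no bias. For a density $\phi=F\pi_0$, we use the preconditioned Crank--Nicolson (pCN) kernel \cite{CRSW} with step $\sigma$. It proposes
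\[
x'=c_\sigma x+(1-c_\sigma^2)^{1/2}\xi,\qquad c_\sigma=(1+\sigma^2)^{-1},\qquad\xi\sim\pi_0,
\]
and accepts with probability $\min\{1,F(x')/F(x)\}$. If $E_0$ refers to $X\sim\pi_0$ and its proposal $X'$, then
\begin{equation}\label{eq:pcn}
\omega\,\cE(g)=\tfrac12E_0\big[\min\{F(X),F(X')\}\,\{g(X)-g(X')\}^2\big].
\end{equation}

The dimension-independent spectral gaps for pCN in \cite{ALPW,HSV} rely on a prior covariance of bounded trace, whereas here the trace is $d$. We need only the exit profile, and for this the Lipschitz constant is enough. The following lemma is proved in Appendix~\ref{app}. Throughout, $C$ denotes an absolute constant that may change from line to line.

\begin{lemma}\label{lem:pcn}
Let $\log F$ be $G$-Lipschitz, and let $\varphi\propto F\pi_0$ be the image of $\pi_0$ under a $\varkappa$-Lipschitz map, where $G,\varkappa\ge1$. Let $0<v_0\le v\le1$, and use the pCN kernel with $\sigma^{-2}=4G^2\log(e/v_0)$. If $|b|\le1$, $\int b\varphi=0$ and $\int|b|\varphi\le v$, then for all bounded $g$,
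\[
\Big(\int gb\,\varphi\Big)^2\le C\varkappa^2G^2\,v\,\frac{\log(e/v_0)}{\log(e/v)}\,\cE(g).
\]
\end{lemma}

The transport map comes from a theorem of Brigati and Pedrotti \cite[Theorem~1.4]{BP}. If $\Psi_1$ is convex and $\Psi_2$ is $M$-Lipschitz, then the density proportional to $e^{-\Psi_1-\Psi_2}\pi_0$ is the image of $\pi_0$ under a map with Lipschitz constant $\exp(M^2/2+2M)$. The case $M=0$ is Caffarelli's contraction theorem.

\begin{theorem}\label{thm:rare}
Let Assumption~\ref{ass:rare} hold, and let $0<\eta\le\mu/16$ and $\gamma\ge\gamma_0$. Use pCN kernels with $\sigma^{-2}=16\gamma^2\log\{e/(16\eta)\}$, and horizons with $T_pQ,\,T_qZ\in[1/2,2]$.
\begin{enumerate}
\item For every positive density $\bar p$ with $\Hel(p^*,\bar p)^2\le\eta$, the estimator $\hat Q_N$ is unbiased, uses at most $4k$ steps per sample on average, and satisfies
\begin{equation}\label{eq:rare}
\rmse(\hat Q_N)\le Ck^2\varkappa^2\log(e/\mu)\,\frac{\gamma^2\eta}N\quad\text{for all }N\ge1 .
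\end{equation}
\item If also $\bar q$ is positive and $\Hel(q^*,\bar q)^2\le\eta$, then $\hat Z_N$ uses at most two steps per sample on average. The ratio \eqref{eq:ratio} with $z_0=1/(4T_q)$ satisfies the bound \eqref{eq:rare} as well.
\end{enumerate}
\end{theorem}

\begin{proof}
We first control the mass added by the smoothing. Let $S$ be a set with $\pi^y(S)=e^{-\beta^2/2}$, $\beta>0$, and let $z\ne0$. For $\alpha>1$, the Lipschitz bound on $\log\cL$ and a Gaussian shift give
\[
\frac{\pi^y(x-z)}{\pi^y(x)}\le e^{M|z|+x\cdot z-|z|^2/2},\qquad
E_{\pi^y}(e^{\alpha X\cdot z})\le e^{\alpha^2|z|^2/2+\alpha M|z|}.
\]
H\"older's inequality with $\alpha=1+\beta/|z|$ then yields
\begin{equation}\label{eq:shift}
\pi^y(S-z)\le\pi^y(S)^{1-1/\alpha}e^{2M|z|+(\alpha-1)|z|^2/2}\le\pi^y(S)\,e^{(\beta+2M)|z|}.
\end{equation}
Define
\[
F_j=\frac{\cL}{1+e^{\gamma(a-h_j)}},\qquad\omega_j=\int F_j\pi_0,\qquad Q_j=\int_{A_j}\cL\pi_0=\mu_jQ .
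\]
We have $\{h_j\ge a-u\}\subseteq A_j-un_j$. By \eqref{eq:shift} and $\gamma\ge\gamma_0$, it follows that $\pi^y(h_j\ge a-u)\le\pi^y(A_j)e^{\gamma u/2}$. Moreover,
\[
\tfrac12\indi_{A_j}\le\frac1{1+e^{\gamma(a-h_j)}}\le\int_0^\infty\gamma e^{-\gamma u}\indi_{\{h_j\ge a-u\}}\dd u .
\]
Integrating against $\cL\pi_0$ gives
\begin{equation}\label{eq:mass}
Q_j/2\le\omega_j\le2Q_j .
\end{equation}
Since $\phi_p=(\max_jF_j)\pi_0$, its mass satisfies $\omega\le2kQ$. Hence $t=T_p\omega\le4k$.

Next we bound the exit profile. Let $\varphi_j=F_j\pi_0/\omega_j$, and let $\cE_j$ be the Dirichlet form of its pCN kernel. Formula \eqref{eq:pcn} is monotone in $F$, so $\omega_j\cE_j\le\omega\cE$. With \eqref{eq:mass} this gives
\begin{equation}\label{eq:compare}
\mu_j\cE_j\le(2\omega/Q)\,\cE .
\end{equation}
The function $\log\{1+e^{\gamma(a-h_j)}\}$ is convex and $\gamma$-Lipschitz, and $M\le\gamma$. Thus $\log F_j$ is $2\gamma$-Lipschitz, and $\varphi_j$ is a $\varkappa$-Lipschitz image of $\pi_0$ by \cite{BP}. Lemma~\ref{lem:pcn} therefore applies to $\varphi_j$ with $G=2\gamma$ and $v_0=16\eta$.

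Let $g\ge0$ be bounded, and suppose that $S=\{g>0\}$ has $p^*(S)\le8\eta$. Let $p_j=p^*\indi_{A_j}/\mu_j$. Then $p_j(S)\le8\eta/\mu_j\le1/2$, and $p_j\le4\varphi_j$ by \eqref{eq:mass}. The function
\[
b_j=\frac{p_j}{4\varphi_j}\Big\{\indi_S-\frac{p_j(S)}{p_j(S^c)}\indi_{S^c}\Big\}
\]
satisfies the hypotheses of Lemma~\ref{lem:pcn} with $v=16\eta/\mu_j\in[v_0,1]$. For this $v$ we have $\log(e/v_0)/\log(e/v)\le\log(e/\mu)$. Since $\int gp_j=4\int gb_j\varphi_j$, the lemma and \eqref{eq:compare} give
\[
\Big(\mu_j\int gp_j\Big)^2\le C\varkappa^2\gamma^2\eta\log(e/\mu)\,\mu_j\cE_j(g)\le C\varkappa^2\gamma^2\eta\log(e/\mu)\,\frac\omega Q\,\cE(g).
\]
As $p^*\le\sum_j\mu_jp_j$, we conclude that
\[
\Upsilon(8\eta)\le Ck^2\varkappa^2\gamma^2\eta\log(e/\mu)\,\omega/Q .
\]
Now $\omega/(Qt)=1/(T_pQ)\le2$, so \eqref{eq:main3} proves the first part.

For the denominator, $\varphi=q^*$ and $t=T_qZ\in[1/2,2]$. Apply Lemma~\ref{lem:pcn} with $F=\cL$, $G=2\gamma$, $v=v_0$ and $b=\indi_S-\{q^*(S)/q^*(S^c)\}\indi_{S^c}$. This gives $\Upsilon(8\eta)\le C\varkappa^2\gamma^2\eta$, and so $V_q\le C\varkappa^2\gamma^2\eta$. Since $z_0/Z\in[1/8,1/2]$, Lemma~\ref{lem:ratio} proves the second part.
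\end{proof}

Take $\gamma$ within a constant factor of $\gamma_0$. For fixed $k$, $B$, $M$ and $\mu$, Theorem~\ref{thm:rare} then reads
\[
\rmse(\hat R_N)=\mathcal O\Big\{\frac{\eta\log(e/R)}N\Big\}
\]
at an expected cost of $\mathcal O(N)$ model evaluations, none of which needs a gradient. The implied constant does not depend on the dimension, the number of layers, the defensive constants $\tau$ or the weights. The tuning requires only an upper bound $\eta$ on the squared Hellinger errors, a lower bound on $\mu R$, and the values of $Q$ and $Z$ within a factor of two. A TT approximation with small relative error supplies the last two values.

\section{Example 1: Gaussian tail probabilities}\label{sec:ex1}

The conclusions of Theorem~\ref{thm:rare} and Lemma~\ref{lem:ratio} fail for the original estimators, already in one or two dimensions.

\begin{proposition}\label{prop:ex}
Let $\pi_0=\lambda$ be a standard Gaussian density.
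\begin{enumerate}
\item Let $d=2$, $\cL\equiv1$ and $f=\indi_{\{x_1\ge a\}}$. For each $\eta\in(0,1)$ there is a rank-one $\tilde g$ with $\epsilon^2=\eta R$ such that every density \eqref{eq:layer} satisfies
\[
\Hel(p^*,\bar p)^2\le\eta,\qquad\V_{\bar p}(p^*/\bar p)\ge(1-\eta)/R-1 .
\]
\item Let $d=1$, $\cL(x)=e^{-x^4/2}$, $f=\indi_{\{x\ge a\}}$ and $\bar q\ge c\pi_0$ with $c>0$. The ratio of independent plain importance sampling estimators of $Q$ and $Z$ has infinite mean for every $N$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, choose $b$ with $\pi_0(x_2>b)=\eta$, and set $\tilde g=\sqrt{\pi_0}\,\indi_{\{x_1\ge a\}}\indi_{\{x_2\le b\}}$. Then $\epsilon^2=\eta R$ and $\zeta=(1-\eta)R+\tau\le R$, so $\int\sqrt{p^*\bar p}\ge1-\eta$. The set $\{x_1\ge a,\ x_2>b\}$ has mass $\eta$ under $p^*$. On it,
\[
p^*/\bar p=\zeta/(R\tau)\ge(1-\eta)/(\eta R).
\]
The claim follows from $\V_{\bar p}(p^*/\bar p)=E_{p^*}(p^*/\bar p)-1$.

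For the second part, let $u>0$. With probability at least $\{c\,\pi_0(x>u)\}^N$, all samples for the denominator exceed $u$. The estimate of $Z$ is then at most $e^{-u^4/2}/c$. Its reciprocal therefore has mean at least $c\,e^{u^4/2}\{c\,\pi_0(x>u)\}^N$, which diverges as $u\to\infty$. The numerator is independent of it and has mean $Q>0$.
\end{proof}

The first problem satisfies Assumption~\ref{ass:rare} with $k=B=1$ and $M=0$. For $\eta\le1/16$ and the very same density $\bar p$, at most four pCN steps per sample on average reduce the relative variance from at least $(1-\eta)/R-1$ to at most $C\eta\log(e/R)$. A larger defensive constant cannot achieve this: since $\zeta\ge\tau$, the plain variance is at least $\eta/R-1$ for every $\tau>0$.

The second problem has a bounded likelihood, arising from one noisy observation of $x^2$. It shows that the statements on the bias and the mean square error of the unclipped ratio in \cite[Section~3.4]{CDS} need an additional hypothesis. The central limit theorem given there is unaffected.

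\section{Example 2: hidden failure regions}\label{sec:ex2}

We now show that no other algorithm improves the order in \eqref{eq:main2}. Fix $\eta,\Lambda_0\in(0,1/2]$. Let $\pi_0=\varphi=K(x,\cdot)$ be uniform on $[0,1]$, and consider the problems
\begin{equation}\label{eq:class}
\rho^*=\indi_{[0,\Lambda_0]\cup S},\qquad\bar p=\frac{1-\eta}{\Lambda_0}\indi_{[0,\Lambda_0]}+\eta,
\end{equation}
where $S\subset(1/2,1]$ is a finite union of intervals of total length at most $\Lambda_0\eta$. Each of these problems has $\Hel(p^*,\bar p)^2\le\eta$ and $\Lambda\ge\Lambda_0$, because
\[
\int\sqrt{p^*\bar p}\ge\Big(\frac{1-\eta}{1+\eta}\Big)^{1/2}\ge1-\eta,\qquad
\cE(g)=\V_{\pi_0}(g)\ge\zeta^*\V_{p^*}(g).
\]
With $T=1$ and an expected budget of $N\ge2$ evaluations, Theorem~\ref{thm:main} gives a relative mean square error of $\mathcal O\{\eta/(\Lambda_0N)\}$.

\begin{theorem}\label{thm:lower}
Consider a randomized algorithm that knows everything in \eqref{eq:class} except $S$. Suppose that it evaluates $\rho^*$ at adaptively chosen points, at most $N$ times in expectation for each $S$. Its output satisfies
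\[
\sup_S\rmse(\hat\zeta)\ge10^{-5}\min\Big(\eta^2,\frac\eta{\Lambda_0N}\Big).
\]
If it is unbiased for each $S$, then $\sup_S\rmse(\hat\zeta)\ge10^{-5}\eta/(\Lambda_0N)$.
\end{theorem}

\begin{proof}
Put $\delta^2=\min\{1,(40N\Lambda_0\eta)^{-1}\}$, $\theta_1=\Lambda_0\eta$ and $\theta_0=(1-\delta)\theta_1$. Divide $(1/2,1]$ into $n$ equal cells. Under hypothesis $i\in\{0,1\}$, include each cell in $S$ independently with probability $\theta_i$. As $n\to\infty$, $\zeta^*$ tends in probability to $\Lambda_0+\theta_i/2$, and $S$ is admissible with probability $1-o(1)$. The two limits differ by $\delta\Lambda_0\eta/2$.

Suppose that $\rmse(\hat\zeta)\le\delta^2\eta^2/2000$ for all admissible $S$. Since $\zeta^*\le2\Lambda_0$, Markov's inequality gives, for each such $S$,
\[
\pr\big(|\hat\zeta-\zeta^*|>\delta\Lambda_0\eta/5\big)\le\tfrac1{20},\qquad
\pr(\text{more than $20N$ evaluations})\le\tfrac1{20}.
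\]
Allow the algorithm at most $20N$ evaluations, and select the hypothesis whose limit is closer to the output, choosing arbitrarily if it has not finished. This test errs with probability at most $1/10+o(1)$ under each hypothesis. The two laws of the truncated run are therefore at total variation distance at least $4/5-o(1)$.

On the other hand, each evaluation reveals at most one new Bernoulli variable. By the chain rule, the Kullback--Leibler divergence between the two laws is at most
\[
20N\,\frac{(\theta_1-\theta_0)^2}{\theta_1(1-\theta_1)}\le40N\delta^2\Lambda_0\eta\le1 .
\]
Pinsker's inequality bounds their distance by $1/\sqrt2<4/5$, a contradiction for large $n$. This proves the first claim.

If the algorithm is unbiased, averaging $m$ independent runs divides its error by $m$ and multiplies its budget by $m$. The second claim follows by applying the first with $mN\ge1/(\Lambda_0\eta)$.
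\end{proof}

The order $\eta/(\Lambda_0N)$ is thus optimal among unbiased algorithms for every budget, and among all algorithms once $N\ge1/(\Lambda_0\eta)$. Letting $\Lambda_0\to0$ shows that an error bound depending only on $\eta$ and $N$ cannot fall below $10^{-5}\eta^2$. Some further property of the problem, such as the exit profile, is therefore needed in any bound that vanishes as $N\to\infty$.

\section{Future work}

Theorem~\ref{thm:rare} bounds the cost of the sampling stage. A bound on the total cost would also require estimates of the TT ranks, and of the accuracy of cross approximation, that are uniform as $R\to0$. We do not know whether the factor $\log(e/R)$ is necessary under Assumption~\ref{ass:rare}. A kernel preconditioned by the transport map might remove it.

Theorem~\ref{thm:main} applies to the epidemic and groundwater models of \cite{CDS}, but we have not bounded their exit profiles or tested the estimator on them. Both tasks would help to decide how the budget should be divided between the number of samples and the horizon $T$.

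\appendix
\section{Proof of Lemma \ref{lem:pcn}}\label{app}

We compare pCN with the Gibbs sampler that adds Gaussian noise and then resamples, known as the proximal sampler; see \cite{CCSW}. That sampler is also combined with Lipschitz transport in \cite{Tilt}. The first step below adapts the hypercontractive proof of Talagrand's inequality in \cite{CL}. Put
\[
m=4\log(e/v_0)\ge4,\qquad\frac1\alpha=\frac12+\frac1m,\qquad\frac1{\alpha'}=\frac12-\frac1m .
\]
Then $\alpha$ and $\alpha'$ are conjugate, $2<\alpha'\le4$, $\sigma^2G^2=1/m$, and $v^{1/\alpha'}\le e^{1/4}\sqrt v$.

\medskip\noindent\textbf{A Gaussian covariance bound.}
Let $\psi$ be bounded and Lipschitz, and let $|\tilde b|\le1$ with $\|\tilde b\|_1\le v$. All norms in this step refer to $\pi_0$. We claim that
\begin{equation}\label{eq:cov}
|\cov_{\pi_0}(\psi,\tilde b)|\le\frac{8v^{1/\alpha'}}{\sqrt{\log(e/v)}}\,\|\nabla\psi\|_\alpha .
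\end{equation}
We use three standard facts about the Ornstein--Uhlenbeck semigroup $P_u$ \cite{BGL}: the covariance identity, the gradient bound for bounded $g$, and Nelson's hypercontractivity. They read
\begin{gather*}
\cov_{\pi_0}(\psi,\tilde b)=2\int_0^\infty E_{\pi_0}(\nabla\psi\cdot\nabla P_{2u}\tilde b)\dd u,\qquad
|\nabla P_ug|^2\le\frac{P_u(g^2)}{e^{2u}-1},\\
\|P_u\tilde b\|_{\alpha'}\le\|\tilde b\|_{\alpha_u},\qquad\alpha_u=1+(\alpha'-1)e^{-2u}.
\end{gather*}
Since $\alpha'\ge2$, the gradient bound with $g=P_u\tilde b$ and hypercontractivity give
\[
\|\nabla P_{2u}\tilde b\|_{\alpha'}\le(e^{2u}-1)^{-1/2}\|P_u\tilde b\|_{\alpha'}\le(e^{2u}-1)^{-1/2}v^{1/\alpha_u}.
\]
With $z=1-e^{-2u}$, we have $1/\alpha_u-1/\alpha'\ge(\alpha'-1)z/(\alpha')^2\ge3z/16$. Writing $\ell=\log(1/v)$ and using H\"older's inequality, we obtain $|\cov_{\pi_0}(\psi,\tilde b)|\le Jv^{1/\alpha'}\|\nabla\psi\|_\alpha$, where
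\[
J=\int_0^1\frac{e^{-3\ell z/16}}{\sqrt{z(1-z)}}\dd z=2\int_0^{\pi/2}e^{-(3\ell/16)\sin^2\theta}\dd\theta .
\]
Clearly $J\le\pi$, and $\sin\theta\ge2\theta/\pi$ gives $\ell J^2\le4\pi^3/3$. Thus $(1+\ell)J^2\le64$, which proves \eqref{eq:cov}.

\medskip\noindent\textbf{Comparison of the two kernels.}
Under $E_0$, let $X,\xi\sim\pi_0$ be independent and set $U=X+\sigma\xi$. Let $X'$ be a conditionally independent copy of $X$ given $U$. The conditional law is $\mathcal N(c_\sigma U,c_\sigma\sigma^2I)$, so $X'$ is exactly the pCN proposal from $X$, as in \eqref{eq:pcn}.

Let $\bar F(U)=E_0\{F(X)\mid U\}$, and let $E_1$ denote expectation after reweighting by the density $F(X)F(X')/\{\omega\bar F(U)\}$. Under $E_1$ we have $X\sim\varphi$, and $\xi$ is still an independent standard Gaussian. Given $U$, the points $X$ and $X'$ are independent, each with density $F/\bar F(U)$ relative to the conditional Gaussian law. Put
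\[
\Delta=g(X')-g(X),\qquad D=\max\{F(X),F(X')\}/\bar F(U).
\]
By \eqref{eq:pcn}, $E_1(\Delta^2/D)=2\cE(g)$. Jensen's inequality gives $\log\bar F(U)\ge E_0\{\log F(X)\mid U\}$. Gaussian concentration for the $G$-Lipschitz function $\log F$ therefore yields
\[
E_0\big[\{F(X)/\bar F(U)\}^\beta\mid U\big]\le e^{\beta^2\sigma^2G^2/2},\qquad\beta>0 .
\]
Taking $\beta=1+m/2\le m$, we get $E_1(D^{m/2})\le2e^{m/2}$. By H\"older's inequality,
\begin{equation}\label{eq:delta}
\delta:=\{E_1(|\Delta|^\alpha)\}^{1/\alpha}\le\{E_1(\Delta^2/D)\}^{1/2}\{E_1(D^{m/2})\}^{1/m}\le2\sqrt{2\cE(g)} .
\end{equation}

\medskip\noindent\textbf{Smoothing the test function.}
Let $\hat g(U)=E_1\{g(X')\mid U\}$ and $\bar g(x)=E\{\hat g(x+\sigma\xi)\}$. The function $\bar g$ is smooth, bounded and Lipschitz, and
\[
\nabla\bar g(x)=\sigma^{-1}E\big[\{\hat g(x+\sigma\xi)-g(x)\}\,\xi\big].
\]
Both $\bar g(X)-g(X)$ and $\hat g(U)-g(X)$ are conditional expectations of $\Delta$ under $E_1$, so their $L^\alpha$-norms are at most $\delta$. The projection of $\xi$ on any unit vector has $L^{\alpha'}$-norm at most $3^{1/4}$. Hence
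\[
\|g-\bar g\|_{L^\alpha(\varphi)}\le\delta,\qquad\|\nabla\bar g\|_{L^\alpha(\varphi)}\le3^{1/4}\delta/\sigma .
\]
The first estimate gives $|\int(g-\bar g)b\varphi|\le v^{1/\alpha'}\delta$. Let $\mathcal S$ be the $\varkappa$-Lipschitz map that sends $\pi_0$ to $\varphi$. Then $\int\bar gb\varphi=\cov_{\pi_0}(\bar g\circ\mathcal S,b\circ\mathcal S)$, and $|\nabla(\bar g\circ\mathcal S)|\le\varkappa|\nabla\bar g|\circ\mathcal S$ almost everywhere. Applying \eqref{eq:cov}, we arrive at
\[
\Big|\int gb\,\varphi\Big|\le v^{1/\alpha'}\delta\,\bigg\{1+\frac{8\cdot3^{1/4}\varkappa}{\sigma\sqrt{\log(e/v)}}\bigg\}.
\]
Since $1/\sigma=2G\sqrt{\log(e/v_0)}$, the second term in braces is at least one. Inserting \eqref{eq:delta} and $v^{1/\alpha'}\le e^{1/4}\sqrt v$ and squaring proves the lemma. \qed

\begin{thebibliography}{99}

\bibitem{AKW} {\sc C.~Aeckerle-Willems, I.~Klebanov, and S.~Weissmann}, {\em Error bounds for importance sampling with estimated proposal distributions}, arXiv:2605.19989, 2026.

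\bibitem{ALPW} {\sc C.~Andrieu, A.~Lee, S.~Power, and A.~Q. Wang}, {\em Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles}, arXiv:2211.08959, 2022.

\bibitem{BGL} {\sc D.~Bakry, I.~Gentil, and M.~Ledoux}, {\em Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BV} {\sc A.~Bertazzi and G.~Vasdekis}, {\em Sampling with time-changed Markov processes}, arXiv:2501.15155, 2025.

\bibitem{BS} {\sc A.~Block and A.~Shetty}, {\em Partition function estimation under bounded $f$-divergence}, arXiv:2602.23535, 2026.

\bibitem{BP} {\sc G.~Brigati and F.~Pedrotti}, {\em Heat flow, log-concavity, and Lipschitz transport maps}, arXiv:2404.15205, 2024.

\bibitem{ChD} {\sc S.~Chatterjee and P.~Diaconis}, {\em The sample size required in importance sampling}, Ann. Appl. Probab., 28 (2018), pp.~1099--1135.

\bibitem{CCSW} {\sc Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono}, {\em Improved analysis for a proximal algorithm for sampling}, in Conference on Learning Theory, 2022.

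\bibitem{CL} {\sc D.~Cordero-Erausquin and M.~Ledoux}, {\em Hypercontractive measures, Talagrand's inequality, and influences}, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2050, Springer, 2012.

\bibitem{CRSW} {\sc S.~L. Cotter, G.~O. Roberts, A.~M. Stuart, and D.~White}, {\em MCMC methods for functions: modifying old algorithms to make them faster}, Statist. Sci., 28 (2013), pp.~424--446.

\bibitem{CD} {\sc T.~Cui and S.~Dolgov}, {\em Deep composition of tensor-trains using squared inverse Rosenblatt transports}, Found. Comput. Math., 22 (2022), pp.~1863--1922.

\bibitem{CDS} {\sc T.~Cui, S.~Dolgov, and R.~Scheichl}, {\em Deep importance sampling using tensor trains with application to a priori and a posteriori rare events}, arXiv:2209.01941, 2022.

\bibitem{GRV} {\sc M.~Gabri\'e, G.~M. Rotskoff, and E.~Vanden-Eijnden}, {\em Adaptive Monte Carlo augmented with normalizing flows}, Proc. Natl. Acad. Sci. USA, 119 (2022), e2109420119.

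\bibitem{GMT} {\sc S.~Goel, R.~Montenegro, and P.~Tetali}, {\em Mixing time bounds via the spectral profile}, Electron. J. Probab., 11 (2006), pp.~1--26.

\bibitem{HSV} {\sc M.~Hairer, A.~M. Stuart, and S.~J. Vollmer}, {\em Spectral gaps for a Metropolis--Hastings algorithm in infinite dimensions}, Ann. Appl. Probab., 24 (2014), pp.~2455--2490.

\bibitem{KV} {\sc C.~Kipnis and S.~R.~S. Varadhan}, {\em Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions}, Comm. Math. Phys., 104 (1986), pp.~1--19.

\bibitem{MI} {\sc S.~Malefaki and G.~Iliopoulos}, {\em On convergence of properly weighted samples to the target distribution}, J. Statist. Plann. Inference, 138 (2008), pp.~1210--1225.

\bibitem{MW} {\sc X.-L. Meng and W.~H. Wong}, {\em Simulating ratios of normalizing constants via a simple identity: a theoretical exploration}, Statist. Sinica, 6 (1996), pp.~831--860.

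\bibitem{Mic} {\sc G.~Micaletto}, {\em Finite-sample bounds for estimating normalizing constants by classification}, arXiv:2610.17403, 2026.

\bibitem{Nis} {\sc T.~Nishiyama}, {\em A tight lower bound for the Hellinger distance with given means and variances}, arXiv:2010.13548, 2020.

\bibitem{RV} {\sc G.~M. Rotskoff and E.~Vanden-Eijnden}, {\em Dynamical computation of the density of states and Bayes factors using nonequilibrium importance sampling}, Phys. Rev. Lett., 122 (2019), 150602.

\bibitem{NEO} {\sc A.~Thin et al.}, {\em NEO: Non equilibrium sampling on the orbits of a deterministic transform}, Adv. Neural Inf. Process. Syst., 34 (2021).

\bibitem{WKT} {\sc Q.~Wang, A.~Katsevich, and S.~Tong}, {\em Geometry-informed importance sampling for rare events}, arXiv:2610.27442, 2026.

\bibitem{ZR} {\sc G.~Zanella and G.~Roberts}, {\em Scalable importance tempering and Bayesian variable selection}, J. R. Stat. Soc. Ser. B, 81 (2019), pp.~489--517.

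\bibitem{Tilt} {\em The dimension-free query complexity of exact Gaussian tilting}, arXiv:2612.35381, 2026.

\end{thebibliography}
\end{document}
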